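# A short proof of stability and instance optimality for Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wojtaszczyk proved that $\ell_1$ minimisation with Gaussian or spherical measurements is stable under noise of unknown size and instance optimal in probability. We give a short, self-contained proof of this theorem. It rests on two union bounds, one over the integer points of an $\ell_1$ ball and one over the vertices of a polytope. The restricted isometry property, nets on spheres, and inequalities for Gaussian or empirical processes are not needed.

## 1 Introduction

An unknown vector $x\in\mathbb R^N$ is observed through $y=\Phi x+r$. Here $\Phi$ is a $d\times N$ matrix with $d<N$, and $r$ is noise whose size we do not know. We estimate $x$ by

$$\Delta_1(y)\in\operatorname{Argmin}\{\|z\|_1:\ \Phi z=y\}$$

and compare the error with

$$\sigma_k^p(x)=\min\{\|x-v\|_p:\ v\text{ has at most }k\text{ nonzero coordinates}\},\qquad p=1,2.$$

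Cohen, Dahmen and DeVore [5] introduced *instance optimality in probability*: for each fixed $x$, the noiseless Euclidean error should be at most $C\sigma_k^2(x)$ with high probability. Wojtaszczyk [17, Theorem 3.3] showed that $\Delta_1$ achieves this for $k\sim d/\ln N$ when the columns of $\Phi$ are independent and either Gaussian or uniform on the sphere. He also showed that noise costs only $C\|r\|_2$, and that the bound $C(\|r\|_2+\sigma_k^1(x)/\sqrt k)$ holds for all $x$ and $r$ at once.

Our Theorem 3.3 contains all of these statements. It allows $N\ge 2d$ and $k\sim d/\ln(eN/d)$, a wider range already known for Gaussian matrices [9, Chapter 11]. Our contribution is the proof.

The argument in [17] has four main ingredients: the restricted isometry property (RIP) of random matrices [1], the recovery theorem of Candès, Romberg and Tao [3], a net argument for the $\ell_1$ quotient property, and a block decomposition which controls a preimage of the noise in two norms. Later proofs go through the robust null space property [8, 9, 12] or a direct lower bound for $\|\Phi h\|_2$ [4]. They still need an estimate that is uniform over a continuum of sparse or nearly sparse vectors. This is obtained from a form of RIP, from Gordon's theorem, or from the small-ball method.

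We replace that estimate by a $\chi^2$ tail bound for finitely many vectors. Oliveira [15, Lemma 5.1] and Lecué and Mendelson [13, Lemma 2.7] used Maurey's sampling method [16] to extend a lower bound from all sparse vectors to all of $\mathbb R^N$, up to an $\ell_1$ error. Lemma 3.1 is their computation. Our observation is that, after scaling, it evaluates $\Phi$ only at the integer points of an $\ell_1$ ball. The lower bound for all sparse vectors therefore never has to be proved.

The remaining ideas are also known, and we prove each one in the form needed. Theorem 3.2 is the width argument of Kashin and Temlyakov [11] and Cahill and Mixon [2], combined with the quotient property much as in [4]. The quotient property of Gaussian matrices goes back to Kashin and Gluskin (see [10, 12]). We prove it by the facet counting of Dyer, Füredi and McDiarmid [7], in polar form; Milo [14, Section 4.1] applies this counting to the same polytope. Treating the tail of $x$ as noise is taken from [17].

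## 2 Preliminaries

We write $B_p^n$ for the unit ball of $\ell_p^n$, $e_j$ for the coordinate vectors and $\Phi_j=\Phi e_j$ for the columns of $\Phi$. The vector $x_S$ is obtained from $x$ by setting the coordinates outside $S$ to zero. All statements about $\Delta_1$ hold for every choice of minimiser.

**Definition 2.1** ([17]). *For $\alpha>0$, the matrix $\Phi$ has the $\ell_1$ quotient property $\mathrm{LQ}(\alpha)$ if $\alpha B_2^d\subset\Phi(B_1^N)$.*

Comparing the support functions of these two convex sets, we see that $\mathrm{LQ}(\alpha)$ is equivalent to

$$\max_j|\langle\Phi_j,u\rangle|\ge\alpha\|u\|_2\qquad\text{for all }u\in\mathbb R^d.\tag{1}$$

For an integer $1\le s\le N$ let $V_s=\mathbb Z^N\cap sB_1^N$. Each point of $V_s$ is an unordered sum of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_N\}$, so

$$\#V_s\le\binom{2N+s}{s}\le\Big(\frac{3eN}{s}\Big)^s.\tag{2}$$

The *Gaussian ensemble* is the $d\times N$ matrix $G$ with independent $\mathcal N(0,1/d)$ entries. The *spherical ensemble* $\tilde G$ has columns $G_j/\|G_j\|_2$, which are independent and uniform on the unit sphere. We put

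$$L=\ln(eN/d),\qquad k_0=\lfloor10^{-6}d/L\rfloor.$$

The constants are not optimised.

## 3 Stability results

The first two statements are deterministic.

**Lemma 3.1.** *Suppose that*

$$\tfrac12\|v\|_2\le\|\Phi v\|_2\le2\|v\|_2\qquad\text{for all }v\in V_s.\tag{3}$$

*Then $\|h\|_2\le2\|\Phi h\|_2+4\|h\|_1/\sqrt s$ for all $h\in\mathbb R^N$.*

*Proof.* By homogeneity assume $\|h\|_1=s$. Let $Y_1,\dots,Y_s$ be independent random vectors, each equal to $\operatorname{sign}(h_j)e_j$ with probability $|h_j|/s$. Their sum $v$ lies in $V_s$ and has mean $h$. Also $\|\Phi Y_i\|_2\le2$, because $e_j\in V_s$. Since the variances of independent vectors add,

$$\tfrac14\|h\|_2^2\le\tfrac14\mathbb E\|v\|_2^2\le\mathbb E\|\Phi v\|_2^2\le\|\Phi h\|_2^2+\sum_{i=1}^s\mathbb E\|\Phi Y_i\|_2^2\le\|\Phi h\|_2^2+4s.$$

Take square roots and use $\sqrt s=\|h\|_1/\sqrt s$. $\square$

**Theorem 3.2.** *Suppose that $\Phi$ has $\mathrm{LQ}(\mu/\sqrt k)$ and that*

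$$\|h\|_2\le4\|\Phi h\|_2+\frac{\|h\|_1}{4\sqrt k}\qquad\text{for all }h\in\mathbb R^N.\tag{4}$$

*Then, with $C_1=8+1/(2\mu)$, all $x\in\mathbb R^N$ and $r\in\mathbb R^d$ satisfy*

$$\|\Delta_1(\Phi x+r)-x\|_2\le C_1\|r\|_2+\frac{\sigma_k^1(x)}{\sqrt k}.\tag{5}$$

*Proof.* By LQ there is $w$ with $\Phi w=r$ and $\|w\|_1\le\sqrt k\,\|r\|_2/\mu$. Write $\Delta_1(\Phi x+r)=x+h$, so that $\Phi h=r$. Let $S$ index $k$ coordinates of $x$ of largest absolute value. As $x+w$ is a competitor in the minimisation,

$$\begin{aligned}\|x\|_1+\|w\|_1\ge\|x+h\|_1&\ge\|x_S\|_1-\|h_S\|_1+\|h_{S^c}\|_1-\|x_{S^c}\|_1\\&=\|x\|_1-2\sigma_k^1(x)+\|h\|_1-2\|h_S\|_1.\end{aligned}$$

Hence $\|h\|_1\le2\sqrt k\,\|h\|_2+2\sigma_k^1(x)+\sqrt k\,\|r\|_2/\mu$. Inserting this in (4) gives

$$\|h\|_2\le4\|r\|_2+\frac{\|h\|_2}{2}+\frac{\sigma_k^1(x)}{2\sqrt k}+\frac{\|r\|_2}{4\mu},$$

which rearranges to (5). $\square$

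Section 4 verifies these hypotheses for both ensembles, and the main result follows.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $N\ge2d$ and let $\Phi$ be $G$ or $\tilde G$.*

*a) There is an event $\Omega_1$ of probability at least $1-e^{-d/7}$ on which*

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\Big(\|r\|_2+\frac{\sigma_k^1(x)}{\sqrt k}\Big)$$

*for all $x\in\mathbb R^N$, $r\in\mathbb R^d$ and $1\le k\le k_0$.*

*b) For each $x\in\mathbb R^N$ there is an event $\Omega_1(x)$ of probability at least $1-e^{-d/7}$ on which*

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|_2+\sigma_k^2(x)\big)$$

*for all $r\in\mathbb R^d$ and $1\le k\le k_0$.*

*Proof.* Both right-hand sides are nonincreasing in $k$, so we may assume $k=k_0\ge1$. Then $d\ge10^6$, and so $4e^{-d/6}\le e^{-d/7}$. Take $C=3C_1+1$, with the $\mu$ of Corollary 4.3. Part a) is Theorem 3.2 on the event $\Omega_1$ of that corollary.

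For b), let $S$ index $k$ coordinates of $x$ of largest absolute value, and put

$$\Omega_1(x)=\Omega_1\cap\{\|\Phi x_{S^c}\|_2\le3\|x_{S^c}\|_2\}.$$

By Lemma 4.1 this event has probability at least $1-4e^{-d/6}$. On it, apply (5) to the signal $x_S$ and the noise $r+\Phi x_{S^c}$. Since $\sigma_k^1(x_S)=0$,

$$\|\Delta_1(\Phi x+r)-x_S\|_2\le C_1\big(\|r\|_2+3\sigma_k^2(x)\big).$$

It remains to add $\|x_S-x\|_2=\sigma_k^2(x)$. $\square$

**Remark 3.1.** The proof in [17] assumes $N\gtrsim d(\ln d)^\xi$ with $\xi>1$ and gives $k\lesssim d/\ln N$. Since $L\le\ln N$ for $d\ge3$, Theorem 3.3 covers that range. Our proof works unchanged for $N\ge(1+\eta)d$, with $C$ depending on $\eta>0$.

**Remark 3.2.** The result for general decoders [17, Theorem 3.2] follows as well. Suppose that $\Phi$ has $\mathrm{LQ}(\mu/\sqrt k)$ and that $(1-\delta)\|v\|_2\le\|\Phi v\|_2\le(1+\delta)\|v\|_2$ on $V_k$, where $0<\delta<1$. Let $w$ be the preimage of $r$ used in Theorem 3.2. The proof of Lemma 3.1 gives

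$$(1-\delta)\|w\|_2\le\big(1+(1+\delta)/\mu\big)\|r\|_2.$$

If a decoder satisfies $\|\Delta(\Phi z)-z\|_2\le K\sigma_k^1(z)/\sqrt k$ for all $z$, then the choice $z=x+w$ yields

$$\|\Delta(\Phi x+r)-x\|_2\le\|w\|_2+K\frac{\sigma_k^1(x)+\|w\|_1}{\sqrt k}\le C(\delta,\mu,K)\Big(\|r\|_2+\frac{\sigma_k^1(x)}{\sqrt k}\Big).$$

The other bounds of that theorem follow by treating $\Phi x_{S^c}$ as noise.

## 4 Random matrices and the $\ell_1$ quotient property

We first estimate the action of the two ensembles on a single vector.

**Lemma 4.1.** *For fixed $x\in\mathbb R^N$, each of the events*

$$\|Gx\|_2<\tfrac12\|x\|_2,\qquad\|Gx\|_2>2\|x\|_2,\qquad\|\tilde Gx\|_2>3\|x\|_2$$

*has probability at most $e^{-d/4}$.*

*Proof.* Assume $\|x\|_2=1$. Then $X=d\|Gx\|_2^2$ has the $\chi^2_d$ distribution, so $\mathbb Ee^{\lambda X}=(1-2\lambda)^{-d/2}$ for $\lambda<1/2$. Markov's inequality with $\lambda=-1$ and $\lambda=1/4$ bounds the first two probabilities by $e^{d/4}3^{-d/2}$ and $e^{-d}2^{d/2}$. Both numbers are below $e^{-d/4}$.

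The lengths $\|G_j\|_2$ are independent of $\tilde G$, and their common mean is $m\ge d^{-1/2}\,\mathbb E\|G_1\|_1=\sqrt{2/\pi}>2/3$. Thus $m\tilde Gx=\mathbb E(Gx\mid\tilde G)$, and Jensen's inequality gives

$$\mathbb E\exp\big(\tfrac d4\|m\tilde Gx\|_2^2\big)\le\mathbb Ee^{X/4}=2^{d/2}.$$

The third event implies $\|m\tilde Gx\|_2>2$, so its probability is also at most $e^{-d}2^{d/2}$. $\square$

**Proposition 4.2.** *There is an absolute constant $\mu_0>0$ such that, for $N\ge2d$, the matrix $G$ has $\mathrm{LQ}(\mu_0\sqrt{L/d})$ with probability at least $1-e^{-d}$.*

*Proof.* Let $g$ be a standard Gaussian variable, put $\rho=N/d$, and define $t=t(\rho)>0$ by

$$\mathbb P(|g|\le t)^{\rho-1}=\frac1{2e^2\rho}.$$

Almost surely any $d$ columns of $G$ are linearly independent, and then

$$P=\{u\in\mathbb R^d:\ |\langle G_j,u\rangle|\le1\text{ for all }j\}$$

is a bounded polytope. If $\mathrm{LQ}(t/\sqrt d)$ fails, then by (1) some point of $P$, and hence some vertex, has Euclidean norm greater than $\sqrt d/t$. Every vertex solves one of the $2^d\binom Nd\le(2e\rho)^d$ systems

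$$\langle G_j,u\rangle=\varepsilon_j\quad(j\in J),\qquad\#J=d,\quad\varepsilon_j=\pm1.$$

Fix one system and condition on $(G_j)_{j\in J}$, which determines its solution $u$. If $\|u\|_2>\sqrt d/t$, the other $N-d$ numbers $\langle G_j,u\rangle$ are independent centred Gaussians with standard deviation greater than $1/t$. The conditional probability that $u\in P$ is then at most $\mathbb P(|g|\le t)^{N-d}=(2e^2\rho)^{-d}$. Summing over the systems, we find that $\mathrm{LQ}(t/\sqrt d)$ fails with probability at most $e^{-d}$.

To estimate $t$, integrate the density of $|g|$ over $[t,t+1]$:

$$\sqrt{2/\pi}\,e^{-(t+1)^2/2}\le\mathbb P(|g|>t)\le-\ln\mathbb P(|g|\le t)=\frac{\ln(2e^2\rho)}{\rho-1}.$$

So $(t+1)^2\ge(2-o(1))\ln\rho$ as $\rho\to\infty$. The positive continuous function $t(\rho)/\sqrt{\ln(e\rho)}$ therefore has a positive infimum on $[2,\infty)$, which we take as $\mu_0$. $\square$

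**Corollary 4.3.** *Let $N\ge2d$ and $k=k_0\ge1$. On an event $\Omega_1$ of probability at least $1-3e^{-d/6}$, both $G$ and $\tilde G$ satisfy the hypotheses of Theorem 3.2 with $\mu=\mu_0/3000$.*

*Proof.* Put $s=64^2k$, so that $s\le d/(100L)$. The right-hand side of (2) increases with $s\in(0,N]$, and $L\ge1$. Hence

$$\ln\#V_s\le\frac d{100L}\big(L+\ln(300L)\big)\le\frac{2+\ln300}{100}\,d<\frac d{12}.$$

By Lemma 4.1 and a union bound, $G$ satisfies (3) with probability at least $1-2e^{-d/6}$. Let $\Omega_1$ be the intersection of this event with the event of Proposition 4.2.

On $\Omega_1$ all the lengths $\|G_j\|_2$ lie in $[\frac12,2]$. Either ensemble can thus be written as $\Phi=GD$, where $D$ is diagonal with diagonal entries in $[\frac12,2]$. Lemma 3.1, applied to $G$ and the vector $Dh$, gives

$$\|h\|_2\le2\|Dh\|_2\le4\|\Phi h\|_2+\frac{16\|h\|_1}{\sqrt s},$$

which is (4). Finally,

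$$\Phi(B_1^N)\supset\tfrac12G(B_1^N)\supset\tfrac12\mu_0\sqrt{L/d}\;B_2^d.$$

Since $d/L\le2\cdot10^6k$, this gives $\mathrm{LQ}(\mu/\sqrt k)$. $\square$

Lemma 3.1 requires only estimates for individual vectors, so it applies to Bernoulli matrices too. Proposition 4.2 fails for them when $N/d$ is large, and the noise must then be measured in a different norm; see [6, 12].
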